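# A short proof of a corrected normal limit for tests of mean vectors with large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmad (2019) states that a distance statistic for one or several mean vectors is asymptotically normal under bounded fourth moments and conditions on traces, means and sample sizes. That statement is false, even for normal data under the null hypothesis. We give a short proof of a corrected theorem. Assume bounded fourth moments of the coordinates, covariance traces of the order of the dimension, and a fixed number of comparable sample sizes of at least that order. Then the statistic, standardized by its delta-method moments, has a standard normal limit if and only if an eigenvalue condition and a Lindeberg condition hold. Under the null hypothesis only the eigenvalue condition remains, and it is necessary for every standardization. The two conditions also suffice for standardization by exact moments when the denominator satisfies a negative moment bound.

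**Keywords** High-dimensional inference · Behrens–Fisher problem · MANOVA · U-statistics · Stein–Tikhomirov method

## 1 Introduction

Let $X_{ik}=(X_{ik1},\ldots,X_{ikp})'$, $k=1,\ldots,n_i$, $i=1,\ldots,g$, be $g$ independent samples of iid vectors with means $\mu_i$ and covariance matrices $\Sigma_i$. Put $n=\sum_i n_i$. The hypothesis $H_0$ is $\mu_1=0$ if $g=1$, and $\mu_1=\cdots=\mu_g$ if $g\ge2$. Throughout, $g$ is fixed and $n_i,p\to\infty$.

Ahmad (2019) tests $H_0$ by a statistic $T_g$, a sum of squared distances divided by an estimated trace. The main theorem of that paper (Theorem 17, with Theorems 5 and 13 for $g=1,2$) asserts that

$$\frac{T_g-E(T_g)}{\sqrt{\operatorname{Var}(T_g)}}\xrightarrow{\mathcal D}N(0,1)\tag{1}$$

under both $H_0$ and the alternative. **The theorem cannot be proved as printed, because it is false.** For every $g$, its assumptions allow a chi-square limit under $H_0$ and a lattice limit under the alternative. They also allow the moments in (1) not to exist.

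We therefore keep those assumptions, slightly weakened, and determine exactly when $T_g$, standardized by its delta-method moments, tends to $N(0,1)$. This is Theorem 7. Corollaries 8 and 9 return to the literal statement (1).

Normal limits for the bias-corrected numerator of $T_g$ are known under factor models; see Bai and Saranadasa (1996), Chen and Qin (2010) and Hu et al. (2017). General sufficient conditions for quadratic forms are given by Hall (1984), de Jong (1987) and Peng and Schick (2018). That a dominant eigenvalue destroys normality is also known; see Pauly et al. (2015) and Sattler and Pauly (2018) for normal data, and Xu et al. (2014) and Wang and Xu (2022) for invariance principles. Our contribution is an equivalence under Ahmad's coordinatewise moment assumption, with alternatives included, and an elementary proof of it.

The proof has three steps. An exact identity reduces every $g$ and every choice of means to one quadratic form plus a sum of independent variables. A differential equation for the characteristic function gives sufficiency. Integration against a product density gives necessity.

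Section 2 introduces the cases $g=1,2$, and Sect. 3 states the general result. Section 4 gives the counterexamples. The proofs are collected in the Appendix.

## 2 The one- and two-sample tests

### 2.1 The one-sample case

Write $\bar X_i$ and $\widehat\Sigma_i$ for the sample means and unbiased sample covariance matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_q$ is the $L^q$ norm. For $g=1$ we drop the index $i$. The statistic is

$$T_1=\frac{n\|\bar X\|^2}{\operatorname{tr}\widehat\Sigma}=1+\frac{\sum_{k\ne r}X_k'X_r}{(n-1)\operatorname{tr}\widehat\Sigma}.$$

We state the assumptions once, for all $g$ and $i=1,\ldots,g$.

**Assumption 1** $E(X_{iks}^4)\le\gamma$ for all $s$, where $\gamma$ is a fixed constant.

**Assumption 2** $\liminf\operatorname{tr}(\Sigma_i)/p>0$.

**Assumption 3** $p/n_i=O(1)$ and $n/n_i=O(1)$.

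These follow from Assumptions 8–11 of Ahmad (2019), or from Assumptions 1–3 there if $g=1$. That paper's further assumption on $\mu_i'\Sigma_k\mu_j$ is not needed.

**Theorem 4** *Let $g=1$. Under Assumptions 1–3 and $H_0$, $(T_1-1)\operatorname{tr}(\Sigma)/\sqrt{2\operatorname{tr}(\Sigma^2)}\xrightarrow{\mathcal D}N(0,1)$ if and only if $\|\Sigma\|^2/\operatorname{tr}(\Sigma^2)\to0$.*

### 2.2 The two-sample case

For any $g$, put $\Sigma_0=\sum_i\Sigma_i/n_i$, $\tau=\operatorname{tr}\Sigma_0$ and $Q_1=\sum_i\operatorname{tr}(\widehat\Sigma_i)/n_i$. The two-sample statistic is $T_2=\|\bar X_1-\bar X_2\|^2/Q_1$.

**Theorem 5** *Let $g=2$. Under Assumptions 1–3 and $H_0$, $(T_2-1)\tau/\sqrt{2\operatorname{tr}(\Sigma_0^2)}\xrightarrow{\mathcal D}N(0,1)$ if and only if $\|\Sigma_0\|^2/\operatorname{tr}(\Sigma_0^2)\to0$.*

Both theorems are special cases of Corollary 8 below.

**Remark 6** The closest earlier proofs take one of two routes. Chen and Qin (2010) and Hu et al. (2017) verify the conditions of a martingale central limit theorem. They use a factor model whose mixed moments factorize up to order eight.

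Xu et al. (2014) and Wang and Xu (2022) replace the observations by normal vectors and then analyze a normal quadratic form. Wang and Xu assume $E(Y'GY)^2\le K\{E(Y'GY)\}^2$ for each centered observation $Y$ and all positive semidefinite $G$. Assumptions 1–3 do not imply this, as Example 12 with $G=\mathbf 1\mathbf 1'$ shows. The sufficiency part of Theorem 4 could be obtained from Corollary 2.6 of Xu et al., after supplying the third-moment estimates in our Lemma 14.

The argument below goes directly from that lemma to the limit. It needs no martingale limit theorem, invariance principle or spectral expansion of the kernel.

## 3 The multi-sample test: one-way MANOVA

Let $\mathbf 1$ be a vector of ones and $J=\mathbf 1\mathbf 1'$. Define the $g\times g$ matrix $A=gI-J$ for $g\ge2$, and $A=(1)$ for $g=1$. Its diagonal entries equal $\kappa=\max(g-1,1)$. Its only nonzero eigenvalue is $g$, with multiplicity $\kappa$. Set

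$$Q=\sum_{i,j}A_{ij}\bar X_i'\bar X_j,\qquad T_g=Q/Q_1 .$$

For $g\ge2$ we have $Q=\sum_{i<j}\|\bar X_i-\bar X_j\|^2$. Thus $T_g$ is the statistic in Eqs. (3), (7) and (8) of Ahmad (2019), with kernels normed by $p$. Its value on $\{Q_1=0\}$ does not affect weak limits, since the probability of that event tends to zero.

Put $Y_{ik}=X_{ik}-\mu_i$, $\delta_i=\sum_jA_{ij}\mu_j$ and $\theta=\sum_{i,j}A_{ij}\mu_i'\mu_j$. Define

$$M=\frac{E(Q)}{E(Q_1)}=\kappa+\frac\theta\tau,\qquad \sigma^2=\operatorname{Var}(Q-MQ_1),\qquad Z_g=\frac{T_g-M}{\sigma/\tau}.$$

Here $M$ and $\sigma^2/\tau^2$ are the delta-method mean and variance of $T_g$. The linear part of $Q-MQ_1$ is the sum of the variables

$$\ell_{ik}=\frac2{n_i}\delta_i'Y_{ik}-\frac{\theta}{\tau n_i^2}\left(\|Y_{ik}\|^2-\operatorname{tr}\Sigma_i\right).$$

The second term accounts for the fluctuation of the denominator. Appendix B.2 shows that

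$$\sigma^2=2\sum_i\Big(\kappa+\frac M{n_i-1}\Big)^2\frac{n_i-1}{n_i^3}\operatorname{tr}(\Sigma_i^2)+4\sum_{i<j}\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_in_j}+\sum_in_iE(\ell_{i1}^2).\tag{2}$$

**Theorem 7** *Under Assumptions 1–3, for any fixed $g\ge1$ and whether or not $H_0$ holds, $Z_g\xrightarrow{\mathcal D}N(0,1)$ if and only if*

$$\|\Sigma_0\|/\sigma\to0\tag{S}$$

*and*

$$\sigma^{-2}\sum_in_iE\big(\ell_{i1}^2\,1\{|\ell_{i1}|>\varepsilon\sigma\}\big)\to0\quad\text{for every }\varepsilon>0.\tag{L}$$

Under $H_0$ we have $\ell_{ik}=0$ and $M=\kappa$, and $\sigma^2$ becomes

$$\sigma_0^2=2\kappa^2\sum_i\frac{\operatorname{tr}(\Sigma_i^2)}{n_i(n_i-1)}+4\sum_{i<j}\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_in_j}.$$

The ratio $\sigma_0^2/\operatorname{tr}(\Sigma_0^2)$ lies in $[2,4\kappa^2]$, and it tends to $2$ when $g\le2$.

**Corollary 8** *Under Assumptions 1–3 and $H_0$, the following are equivalent:*

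*(a) $\|\Sigma_0\|^2/\operatorname{tr}(\Sigma_0^2)\to0$;*

*(b) $\tau(T_g-\kappa)/\sigma_0\xrightarrow{\mathcal D}N(0,1)$;*

*(c) $(T_g-a_n)/b_n\xrightarrow{\mathcal D}N(0,1)$ for some constants $a_n$ and $b_n>0$.*

Thus condition (a) excludes no null case in which (1) is true. To pass to exact moments, one must control rare, very small values of $Q_1$.

**Corollary 9** *Let Assumptions 1–3, (S) and (L) hold, and suppose that $E(Q_1^{-8})=O(n^c)$ for some constant $c$. Then (1) holds. The bound on $E(Q_1^{-8})$ is satisfied whenever one coordinate of one population has a Lebesgue density bounded uniformly in $n$ and $p$.*

**Power of $T_g$** Let Assumptions 1–3 and condition (a) hold, and suppose that $\theta=O(\sigma_0)$. Then $M=O(1)$, because $\sigma_0=O(\tau)$. Since $\sum_i\|\delta_i\|^2=g\theta$, the last sum in (2) is $O(\theta\|\Sigma_0\|+\theta^2/n)=o(\sigma_0^2)$. Hence $\sigma/\sigma_0\to1$, and (S) and (L) hold. With $z_\alpha$ the upper $\alpha$-quantile of $N(0,1)$, Theorem 7 gives

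$$P\{\tau(T_g-\kappa)/\sigma_0>z_\alpha\}=\Phi(\theta/\sigma_0-z_\alpha)+o(1).$$

**Remark 10** The null proofs in Ahmad (2019) assert, after Eqs. (18) and (22) there, that the largest normalized eigenvalue tends to zero. This does not follow from the stated assumptions. Condition (a) supplies the missing hypothesis.

We read Assumption 9 of that paper as convergence of $\operatorname{tr}(\Sigma_i)/p$ to a positive number. One might also require this number to be the sum of the limits of the ordered eigenvalues of $\Sigma_i/p$. Then $\|\Sigma_i\|$ is of order $p$, so (a) fails and (1) never holds under $H_0$.

## 4 Counterexamples

In both examples $g\ge1$ is arbitrary and $n_i=p$. We use $Q_1/\tau\xrightarrow{P}1$ and the decomposition of $Q-MQ_1$, both proved in Appendix B.2. In each case the limit is nondegenerate and not normal. By convergence of types (Appendix A.1), no centering and scaling of $T_g$ can then give $N(0,1)$.

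**Example 11** (Null hypothesis) Let $X_{ik}\sim N_p(0,J+\epsilon I)$ with $\epsilon=1$ or $\epsilon=1/p$, and put $\epsilon_0=\lim\epsilon$. The fourth moments are at most 12 and $\operatorname{tr}(\Sigma_i)/p\to1+\epsilon_0$, so all assumptions of Ahmad (2019) hold. The choice $\epsilon=1/p$ also meets the stricter reading in Remark 10.

Diagonalizing $A$ and $J+\epsilon I$ gives, with independent chi-square variables,

$$Q\overset{\mathcal D}=\frac gp\left\{(p+\epsilon)\chi^2_\kappa+\epsilon\chi^2_{\kappa(p-1)}\right\}.$$

Since $\tau=g(1+\epsilon)$, it follows that

$$T_g\xrightarrow{\mathcal D}\frac{\chi_\kappa^2+\kappa\epsilon_0}{1+\epsilon_0}.$$

The mean and variance of $T_g$ are finite for large $p$, and (1) is false.

**Example 12** (Alternative, identity covariance) Let $p$ run through the powers of 2. Take a Hadamard matrix of order $p$ with first row $\mathbf 1'$, and let $Y_{ik}'$ be a uniformly chosen row multiplied by an independent fair sign. Then $\Sigma_i=I$ and $\|Y_{ik}\|^2=p$. Take $\mu_1=\mathbf 1$ and all other means zero. The coordinates are bounded and $\mu_i'\Sigma_k\mu_j/p\in\{0,1\}$, so Ahmad's assumptions hold, in the first reading of Remark 10.

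Here $\ell_{ik}=\pm2A_{i1}$ with probability $1/(2p)$ each, and $\ell_{ik}=0$ otherwise. The first two sums in (2) are $O(1/p)$, and $\tau=g$. The Poisson limit theorem gives

$$g(T_g-M)\xrightarrow{\mathcal D}2\sum_iA_{i1}(N_i-N_i^*),$$

where the $N_i,N_i^*$ are independent Poisson variables with mean $1/2$. Condition (S) holds, so (L) cannot be dropped. Moreover, $Q_1=0<Q$ with positive probability, so the ratio $Q/Q_1$ has no finite mean.

## 5 Discussion and remarks

Under Assumptions 1–3, the standard normal limit of $Z_g$ can fail in exactly two ways: through a dominant eigenvalue, or through rare large terms in the linear part. Both occur under the assumptions of Ahmad (2019). Under alternatives, necessity is proved for the standardization $Z_g$ only. Variance estimation and the chi-square calibration proposed in that paper are not examined here.

The individual tools in the proof are classical. The differential equation is the method of Stein (1972) and Tikhomirov (1980); see Arras et al. (2016) for an account with an application to U-statistics. The necessity argument is a change of measure by a density of Riesz product type. Lemma 13 is a case of the inequality of Rosenthal (1970), and the averaging over pairings in Appendix B.3 is due to Hoeffding (1963).

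## A Some auxiliary results

### A.1 Standard facts

Besides Slutsky's lemma and Lévy's continuity theorem, we use three textbook facts (Billingsley 1995).

* *Lindeberg–Feller theorem.* Consider rows of independent centered variables $\xi_a$ whose variances sum to 1 and tend to zero uniformly. The row sums tend to $N(0,1)$ if and only if $\sum_aE(\xi_a^21\{|\xi_a|>\varepsilon\})\to0$ for every $\varepsilon>0$.
* *Convergence of types.* If $\xi_n$ and $(\xi_n-a_n)/b_n$, with $b_n>0$, both have nondegenerate weak limits, then these laws are affine images of each other.
* *Uniform integrability.* If $\xi_n\xrightarrow{\mathcal D}N(0,1)$ and $E\xi_n^2=1$, then $(\xi_n^2)$ is uniformly integrable.

**Lemma 13** *If $\xi=\sum_b\xi_b$ is a finite sum of independent centered variables with finite third moments, then $E|\xi|^3\le2(E\xi^2)^{3/2}+\sum_bE|\xi_b|^3$.*

*Proof* The function $f(x)=x|x|$ satisfies $|f(x+y)-f(x)|\le2|xy|+y^2$. By independence,

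$$E|\xi|^3=\sum_bE\,\xi_b\{f(\xi)-f(\xi-\xi_b)\}\le\sum_b\left(2E\xi_b^2\,E|\xi-\xi_b|+E|\xi_b|^3\right).$$

Finally, $E|\xi-\xi_b|\le\|\xi-\xi_b\|_2\le\|\xi\|_2$. ∎

### A.2 Basic moments of a quadratic form

For each $n$, let $(V_a,L_a)$, $a=1,\ldots,n$, be independent centered pairs in $\mathbb R^d\times\mathbb R$. The dimension $d$ may vary with $n$, and $L_a$ may depend on $V_a$. Put

$$B=\sum_{a\ne b}V_a'V_b,\qquad L=\sum_aL_a,\qquad W=B+L,$$

and let $C_a=\operatorname{Cov}(V_a)$, $C=\sum_aC_a$ and $\lambda=\|C\|$. Assume that, for a fixed constant $K$,

$$EW^2=1,\qquad C_a\preceq\frac KnC,\qquad E\|V_a\|^4\le\frac Kn,\qquad EL_a^2\le\frac Kn,\tag{3}$$

where $\preceq$ is the positive semidefinite order. All $O(\cdot)$ bounds below are uniform in $a$.

Let $S_a=\sum_{b\ne a}V_b$ and $D_a=V_a'S_a$. Then $B=\sum_aD_a$, and $B-2D_a$ does not involve the $a$th pair. The variables $V_a'V_b$ $(a<b)$ and $L_a$ are pairwise uncorrelated, so

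$$v:=EB^2=2\sum_{a\ne b}\operatorname{tr}(C_aC_b)=2\sum_aED_a^2=1-EL^2 .$$

Hence $\operatorname{tr}C^2=v/2+\sum_a\operatorname{tr}C_a^2\le1/2+(K/n)\operatorname{tr}C^2$. For $n\ge2K$ this gives

$$\lambda^2\le\operatorname{tr}C^2\le1,\qquad ED_a^2\le\operatorname{tr}(C_aC)\le K/n,\qquad\|C_a\|\le K\lambda/n.\tag{4}$$

For any real or complex square integrable $\eta$, the Cauchy–Schwarz inequality gives

$$\|E(V_a\eta)\|^2\le\|C_a\|\,E|\eta|^2.\tag{5}$$

**Lemma 14** *Under (3), $\operatorname{Var}(S_a'C_aS_a)=O(\lambda^2/n^2)$ and $E|D_a|^3=O(\lambda/n)$.*

*Proof* The variables $V_b'C_aV_c$, $b\le c$, are pairwise uncorrelated. Therefore

$$\operatorname{Var}(S_a'C_aS_a)\le\sum_bE(V_b'C_aV_b)^2+2\operatorname{tr}(C_aCC_aC)\le(K+2)\|C_a\|^2,$$

and (4) gives the first bound. For the second, apply Lemma 13 conditionally on $V_a$:

$$E|D_a|^3\le2E(V_a'CV_a)^{3/2}+\sum_{b\ne a}E|V_a'V_b|^3.$$

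By Cauchy–Schwarz,

$$E(V_a'CV_a)^{3/2}\le\{\operatorname{tr}(C_aC)\cdot\lambda^2E\|V_a\|^4\}^{1/2}\le K\lambda/n.$$

Also $|V_a'V_b|^3\le\frac12(V_a'V_b)^2(\|V_a\|^2+\|V_b\|^2)$, so

$$E|V_a'V_b|^3\le\tfrac12\left(\|C_b\|E\|V_a\|^4+\|C_a\|E\|V_b\|^4\right)\le K^2\lambda/n^2.\qquad∎$$

## B Main proofs

### B.1 The limit of the quadratic form

**Theorem 15** *Under (3), $W\xrightarrow{\mathcal D}N(0,1)$ if and only if $\lambda\to0$ and $\sum_aE(L_a^21\{|L_a|>\varepsilon\})\to0$ for every $\varepsilon>0$.*

*Proof* **Step 1: if $\lambda\to0$, the normal limit is equivalent to the Lindeberg condition.** Fix $t$. For $|s|\le|t|$ put

$$F=e^{\mathrm i(sB+tL)},\qquad\psi(s)=EF,\qquad F_a=Fe^{-\mathrm i(2sD_a+tL_a)},\qquad\eta_a=e^{\mathrm itL_a}-1.$$

The pair $(F_a,S_a)$ is independent of $(V_a,L_a)$, so $E(F_aD_a)=0$. Expanding $F=F_a(1+\eta_a)e^{2\mathrm isD_a}$ gives

$$F=F_a(1+\eta_a+2\mathrm isD_a+r_a),\qquad|r_a|\le2s^2D_a^2+2|sD_a\eta_a|.$$

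Consequently,

$$E(D_aF)=E(F_aD_a\eta_a)+2\mathrm is\,E(F_aD_a^2)+E(F_aD_ar_a).$$

We estimate the three terms uniformly in $|s|\le|t|$, using $|\eta_a|\le2$ and $E|\eta_a|^2\le Kt^2/n$.

* Since $\operatorname{Cov}(S_a)\preceq C$, inequality (5) gives
$$|E(F_aD_a\eta_a)|\le E|S_a'E(V_a\eta_a)|\le\sqrt\lambda\,\|E(V_a\eta_a)\|=O(\lambda/n).$$
* By Lemma 14 and $|EF_a-\psi(s)|\le E|2sD_a+tL_a|=O(n^{-1/2})$,
$$E(F_aD_a^2)=E(F_a\,S_a'C_aS_a)=\psi(s)ED_a^2+O(\lambda/n+n^{-3/2}).$$
* By Hölder's inequality and Lemma 14,
$$E|D_ar_a|\le2s^2E|D_a|^3+2|s|(E|D_a|^3)^{2/3}(E|\eta_a|^3)^{1/3}=O(\lambda^{2/3}/n).$$

Summing over $a$, we obtain

$$\psi'(s)=\mathrm i\sum_aE(D_aF)=-vs\,\psi(s)+o(1).$$

Multiply by $e^{vs^2/2}$ and integrate from $0$ to $t$. As $0\le v\le1$,

$$Ee^{\mathrm itW}=e^{-vt^2/2}\,Ee^{\mathrm itL}+o(1).$$

If $L=0$, this is already the normal limit. In general, the product on the right is the characteristic function of the sum of $L_1,\ldots,L_n$ and $n$ further independent $N(0,v/n)$ variables. Their variances are $O(1/n)$ and sum to 1, and the normal terms contribute $o(1)$ to the Lindeberg sum. The Lindeberg–Feller theorem completes this step.

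**Step 2: the normal limit forces $\lambda\to0$.** Let $u$ be a unit eigenvector of $C$ for $\lambda$, and put $\xi_a=u'V_a$. Then $\sum_aE\xi_a^2=\lambda$. Replacing $u$ by $-u$ if necessary, we may assume that $\sum_aE(\xi_a^+)^2\ge\lambda/2$. Fix $x>0$ and set

$$\zeta_a=\xi_a^+-E\xi_a^+,\qquad c_a=E(V_a\zeta_a),\qquad\Pi=\prod_a(1+x\zeta_a).$$

By (4), $\zeta_a\ge-\sqrt{K/n}$, so $\Pi\ge0$ for large $n$. Also $E\Pi=1$, and $\sum_aE\zeta_a^2\le\lambda\le1$ gives $E\Pi^2\le e^{x^2}$.

We have $u'\sum_ac_a=\sum_aE(\xi_a^+)^2\ge\lambda/2$. By (4) and (5), $\|c_a\|^2\le K^2/n^2$. By Cauchy–Schwarz, $|\sum_aE(L_a\zeta_a)|\le1$. Independence now yields

$$E(W\Pi)=x^2\sum_{a\ne b}c_a'c_b+x\sum_aE(L_a\zeta_a)\ \ge\ x^2\Big(\frac{\lambda^2}4-\frac{K^2}n\Big)-x.$$

In the other direction, $W\le2x+(W-2x)^+$ gives

$$E(W\Pi)\le2x+e^{x^2/2}\,\|(W-2x)^+\|_2.$$

If $W\xrightarrow{\mathcal D}N(0,1)$, then $W^2$ is uniformly integrable. With $\phi$ the standard normal density,

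$$\|(W-2x)^+\|_2^2\to\int_0^\infty y^2\phi(y+2x)\,dy\le e^{-2x^2}.$$

The two bounds on $E(W\Pi)$ thus imply $\limsup\lambda^2\le4(3x+1)/x^2$. Letting $x\to\infty$ gives $\lambda\to0$. ∎

### B.2 Proof of Theorem 7

Assumptions 1–3 give

$$E\|Y_{ik}\|^4=O(p^2),\qquad\theta=O(p),\qquad\tau\asymp p/n,\qquad\operatorname{tr}(\Sigma_i^2)\ge(\operatorname{tr}\Sigma_i)^2/p\ge c_0p$$

for some $c_0>0$ and all large $n$. In particular, $M=O(n)$. Put

$$G_i=n_i^{-2}\sum_k(\|Y_{ik}\|^2-\operatorname{tr}\Sigma_i),\qquad R_i=n_i^{-2}\sum_{k\ne r}Y_{ik}'Y_{ir}.$$

Expanding the squares,

$$Q=\theta+\kappa\tau+2\sum_i\delta_i'\bar Y_i+\kappa\sum_i(G_i+R_i)+\sum_{i\ne j}A_{ij}\bar Y_i'\bar Y_j,$$

$$Q_1=\tau+\sum_i\Big(G_i-\frac{R_i}{n_i-1}\Big).$$

Since $EG_i^2=O(p^2/n^3)$ and $ER_i^2=O(p^2/n^2)$, we have $Q_1/\tau\xrightarrow P1$.

Let $H=A+\operatorname{diag}\{M/(n_i-1)\}$. The two expansions give the exact identity

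$$Q-MQ_1=\sum_iH_{ii}R_i+\sum_{i\ne j}H_{ij}\bar Y_i'\bar Y_j+\sum_{i,k}\ell_{ik}.\tag{6}$$

The inner products of distinct centered observations and the $\ell_{ik}$ are pairwise uncorrelated, which proves (2). As $H_{ii}\ge1$, it follows that $\sigma^2\ge c_0p/n^2$.

The matrix $H$ is positive definite, so $H_{ij}=h_i'h_j$ for some $h_1,\ldots,h_g\in\mathbb R^g$. Here $1\le\|h_i\|^2=O(1)$. Index the observations by $a=(i,k)$ and define

$$V_a=\frac{h_i\otimes Y_{ik}}{n_i\sqrt\sigma},\qquad L_a=\frac{\ell_{ik}}\sigma .$$

Then (6) reads $(Q-MQ_1)/\sigma=B+L=W$, and $EW^2=1$. Hence

$$Z_g=W\tau/Q_1=W+o_P(1).\tag{7}$$

We check the rest of (3). Within a sample the pairs are identically distributed, so $n_iC_a\preceq C$ and $n_iEL_a^2\le1$. Also

$$E\|V_a\|^4=O\{p^2/(n^4\sigma^2)\}=O(p/n^2)=O(1/n).$$

Finally, $\sigma C=\sum_ih_ih_i'\otimes\Sigma_i/n_i$. The norm of a sum of positive semidefinite matrices lies between the maximum and the sum of their norms. Therefore

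$$\sigma\lambda\asymp\max_i\|\Sigma_i\|/n_i\asymp\|\Sigma_0\|.$$

The two conditions in Theorem 15 are thus (S) and (L), and (7) finishes the proof. ∎

### B.3 Proofs of the corollaries

*Proof of Corollary 8* Theorem 7 gives the equivalence of (a) and (b), and (b) implies (c). Assume (c). Under $H_0$ we have $W=B$. With $f$ as in Lemma 13,

$$E|B|^3=\sum_aE\,D_a\{f(B)-f(B-2D_a)\}\le4\sum_a\left\{E\big(S_a'C_aS_a\,|B-2D_a|\big)+E|D_a|^3\right\}.$$

By (4) and Lemma 14, both $\|S_a'C_aS_a\|_2$ and $E|D_a|^3$ are $O(1/n)$. Also $\|B-2D_a\|_2\le1$. Hence $E|B|^3=O(1)$.

By (7), the sequence $Z_g$ is therefore tight, and each of its subsequential limits has mean 0 and variance 1. By (c) and convergence of types, each such limit is normal. This proves (b). ∎

*Proof of Corollary 9* It suffices to show that $Z_g^2$ is uniformly integrable, for then $EZ_g\to0$ and $\operatorname{Var}(Z_g)\to1$. Let $\mathcal E=\{Q_1<\tau/2\}$. Outside $\mathcal E$ we have $Z_g^2\le4W^2$, and $W^2$ is uniformly integrable. It remains to prove that $\|Z_g1_{\mathcal E}\|_2\to0$.

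The ratio $\rho_i=\operatorname{tr}\widehat\Sigma_i/\operatorname{tr}\Sigma_i$ is a U-statistic with kernel $w=\|X_{i1}-X_{i2}\|^2/(2\operatorname{tr}\Sigma_i)\ge0$. Here $Ew=1$ and $Ew^2\le K_1$ for a constant $K_1$. Thus $\rho_i$ is an average, over pairings of the sample, of means of $m=\lfloor n_i/2\rfloor$ independent copies of $w$. For $s=1/(2K_1)$, the inequalities of Markov and Jensen and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give

$$P(\rho_i<1/2)\le e^{sm/2}(Ee^{-sw})^m\le e^{m(K_1s^2-s)/2}=e^{-m/(8K_1)}.$$

Since $\mathcal E\subseteq\bigcup_i\{\rho_i<1/2\}$, the probability $P(\mathcal E)$ is exponentially small in $n$.

Next, $U=Q-\kappa Q_1$ is a linear combination of inner products of distinct observations, and the absolute values of its coefficients have a bounded sum. Hence $\|U\|_4=O(p)$. From $Z_g=(\tau U/Q_1-\theta)/\sigma$ and Hölder's inequality,

$$\|Z_g1_{\mathcal E}\|_2\le\sigma^{-1}\left(\tau\|U\|_4\|Q_1^{-1}\|_8+\theta\right)P(\mathcal E)^{1/8}.$$

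The factor in front of $P(\mathcal E)^{1/8}$ grows at most polynomially in $n$, so the right side tends to zero.

For the last assertion, suppose without loss of generality that $X_{111}$ has a uniformly bounded density. For $n_1\ge18$,

$$Q_1\ge n^{-3}\sum_{k=2}^{18}(X_{1k1}-X_{111})^2.$$

Given $X_{111}$, the sum is the squared norm of a vector in $\mathbb R^{17}$ with uniformly bounded density. Since $\|y\|^{-16}$ is integrable over the unit ball of $\mathbb R^{17}$, we get $E(Q_1^{-8})=O(n^{24})$. ∎
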